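# Sharp Error Bounds for Online Kernel Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online kernel sliced inverse regression (OKSIR) reduces the dimension of a data stream while storing only a dictionary of samples, selected with a threshold $\nu$. Its existing error bound, of order $t^{-1/2}+\sqrt\nu$ after $t$ samples, has constants that depend on $\nu$ and does not give consistency. In this article, we prove finite-sample bounds with constants free of $\nu$, without the linear design condition. For eigenvalue decay $j^{-\alpha}$ and smoothness $r>0$, OKSIR with a truncated inverse has error of order $t^{-\alpha r/(2\alpha r+\alpha+1)}+\nu^{\min(r,1/2)}$. No estimator built on the dictionary can improve either term. A decreasing threshold gives the batch minimax rate in one pass. For $r\le1/2$ and a family of kernels that includes the Laplace kernel, the original unregularized estimator is minimax optimal up to a logarithm.

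**Keywords:** nonlinear dimension reduction, kernel sliced inverse regression, online learning, minimax rate

## 1 Introduction

High-dimensional data often arrive in a stream that is too long to store, so their dimension must be reduced on arrival. Given a response $y$ and a predictor $x$, sufficient dimension reduction looks for a few functions of $x$ that carry all its information about $y$. Sliced Inverse Regression (SIR) [13] finds linear functions. Kernel Sliced Inverse Regression (KSIR) [22] finds nonlinear ones, as eigenvectors of an operator $T=\Sigma^{-1}\Gamma$ on a feature space.

Several rates are known for batch data. Wu et al. [23] proved consistency of regularized KSIR. For generalized SIR, Li and Song [12] obtained rates up to $t^{-1/4}$ from $t$ samples, and Choi et al. [7] recently obtained rates approaching $t^{-1/3}$. Minimax rates for functional SIR are given in [5, 21].

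For streams, Cui et al. [8] proposed OKSIR, which selects a dictionary by the approximate linear dependence (ALD) rule of Engel et al. [9]. Their Theorem 2 asserts that, for large $t$ and with high probability, the estimator $\widetilde T_t$ satisfies
$$\|\widetilde T_t-T\|\le \frac{\delta}{\sqrt t}+\frac{C_1}{t}+C_2(M_0\sqrt\nu+\nu).\tag{1}$$
The constants in their proof involve the reciprocal of an eigenvalue of $\Sigma$ whose index is the dictionary size. Hence (1) gives no control as $\nu\to0$. We show that it is false with constants independent of $\nu$, and that without compactness it can fail for a fixed $\nu$. Forzani and Cook [11] raised a related objection to root-$t$ rates in functional SIR.

The closest further results concern kernel regression. Its batch minimax rates are known [2, 4], and they survive projection of all the data onto one random subspace, combined with regularization [14, 16, 20]. Calandriello et al. [3] build a dictionary sequentially from leverage scores. Sun et al. [17] bound the size of the ALD dictionary and discuss consistency, without an error rate.

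In this article, we determine the order of the OKSIR error jointly in $t$ and $\nu$. The first difficulty is that each sample is projected onto the dictionary of its own time and then discarded, so there is no single projection to analyze. We handle this with an operator recursion for the expected projection. The second difficulty is that recently added directions have been observed only a few times, which makes the unregularized inverse ill conditioned. We handle this with a matrix inequality that weights each direction by its age.

Section 2 reviews KSIR and the ALD condition. Section 3 states the results, Section 4 gives two counterexamples to (1), and Section 5 concludes. Proofs are in the appendix.

## 2 KSIR and ALD Condition

### 2.1 Review of Kernel Sliced Inverse Regression

Let $(x_i,y_i)$ be independent copies of $(x,y)$. Let $k(x,z)=\langle\phi(x),\phi(z)\rangle$, where $\phi$ maps into a separable Hilbert space $\mathcal H$. We write $(u\otimes v)w=\langle v,w\rangle u$ and, for $f\in\mathcal H$ and $\lambda>0$,
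$$f(x)=\langle f,\phi(x)\rangle,\qquad \|f\|_{L^2}^2=\mathbb E f(x)^2,\qquad \|f\|_\lambda^2=\|f\|_{L^2}^2+\lambda\|f\|^2 .$$

**Assumption 1.** The map $\phi$ is measurable and $k(x,x)\le1$.

Any bounded kernel can be rescaled to satisfy this. Fix slices $I_1,\dots,I_H$ of the range of $y$, with indicators $\delta_h$ and probabilities $\pi_h>0$. Put
$$\Sigma=\mathbb E[\phi(x)\otimes\phi(x)],\qquad \mu_h=\mathbb E[\delta_h(y)\phi(x)],\qquad \Gamma=\sum_h\pi_h^{-1}\mu_h\otimes\mu_h .$$
If $\mathbb E\phi(x)=0$, as assumed in [8], then $\Sigma$ is the covariance operator and $\Gamma$ is the covariance of the slice means. This sliced $\Gamma$ is what fixed slices estimate. We do not need centered features; see Section 3.4.

**Condition 1.** For each $h$ there is $b_h\perp\ker\Sigma$ with $\mu_h=\Sigma b_h$.

This says only that $T=\Sigma^{-1}\Gamma=\sum_h\pi_h^{-1}b_h\otimes\mu_h$ is well defined. Cui et al. assume more, namely the model and linear design condition
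$$y\perp\!\!\!\perp x\mid S,\qquad \mathbb E[f(x)\mid S]\ \text{is linear in } S\ \text{for all } f\in\mathcal H,\tag{2}$$
where $S=(f_1(x),\dots,f_d(x))$ with $f_j\in\mathcal H$. Under (2), the residual from the least squares projection of $\delta_h(y)$ on the coordinates of $S$ is orthogonal in $L^2$ to every $f(x)$. Thus (2) implies Condition 1.

### 2.2 The ALD Dictionary and the Online Estimator

We allow thresholds $\nu_i=\nu i^{-\theta}$ with $0<\nu\le1$ and $0\le\theta<1$. The algorithm of [8] has $\theta=0$. Let $V_i$ be the span of the dictionary features at time $i$, with $V_0=\{0\}$. Let $m_i=\dim V_i$, let $P_i$ be the orthogonal projection onto $V_i$, and let $P_i^\perp=I-P_i$.

**Definition 1.** Put $d_i=P_{i-1}^\perp\phi(x_i)$. The sample $x_i$ is admitted to the dictionary if $i=1$ or $\|d_i\|^2>\nu_i$.

OKSIR replaces $\phi(x_i)$ by $\widetilde\phi_i=P_i\phi(x_i)$. The residual $\phi_i^{res}=\phi(x_i)-\widetilde\phi_i$ is $0$ for an admitted sample and $d_i$ otherwise, so $\|\phi_i^{res}\|^2\le\nu_i$. Let $\widehat\pi_h$ be the slice frequencies. Omitting empty slices, set
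$$\widetilde\Sigma_t=\frac1t\sum_{i\le t}\widetilde\phi_i\otimes\widetilde\phi_i,\qquad \widetilde\mu_h=\frac1t\sum_{i\le t}\delta_h(y_i)\widetilde\phi_i,\qquad \widetilde\Gamma_t=\sum_h\widehat\pi_h^{-1}\widetilde\mu_h\otimes\widetilde\mu_h .$$
For $\lambda\ge0$, let $g_\lambda(u)=1/u$ if $u>\lambda$ and $g_\lambda(u)=0$ otherwise. Define
$$\widetilde T_{t,\lambda}=g_\lambda(\widetilde\Sigma_t)\widetilde\Gamma_t .$$
The estimator in (1) is $\widetilde T_t=\widetilde T_{t,0}$. A positive $\lambda$ is a tolerance in the pseudo-inverse. It changes neither the dictionary nor the stored statistics, and requires an $m_t\times m_t$ eigen-decomposition when an output is requested.

## 3 Properties of the OKSIR Estimator

### 3.1 Error Bound for General Kernels

Put $B=\max_h\|b_h\|$ and
$$N(\lambda)=1+\operatorname{tr}\,\Sigma(\Sigma+\lambda)^{-1},\qquad a(\lambda)=\max_h\sqrt\lambda\,\|(\Sigma+\lambda)^{-1/2}b_h\| .$$
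By the spectral theorem, $a(\lambda)$ is nondecreasing and $a(\lambda)^2/\lambda$ is nonincreasing. Also $a\le B$, $a(\lambda)\to0$ as $\lambda\to0$, and $a(\lambda)\ge B\sqrt{\lambda/2}$ for $\lambda\le1$. Under the smoothness condition
$$b_h=\Sigma^rw_h,\qquad\|w_h\|\le R\quad\text{for all }h,\tag{3}$$
we have $a(\lambda)\le R\lambda^{\bar r}$, where $\bar r=\min(r,1/2)$.

We first bound what the dictionary misses.

**Lemma 1.** Under Assumption 1 and Condition 1, for all $i\ge1$ and all $h$,
$$\big\|\Sigma^{1/2}\,\mathbb E[P_{i-1}^\perp]\,\Sigma^{1/2}\big\|\le2\nu_i+4/i,\qquad \mathbb E\|P_{i-1}^\perp b_h\|^2\le2\,a(2\nu_i+4/i)^2 .$$

**Theorem 1.** Let Assumption 1 and Condition 1 hold. For each $\epsilon>0$ there is $C$, depending only on $\epsilon$, $\theta$, $B$ and $\min_h\pi_h$, with the following property. If $\nu_t\le\lambda\le1$ and $t\lambda\ge N(\lambda)$, then
$$\Pr\big(\|\widetilde T_{t,\lambda}-T\|_{\rm HS}>C\mathcal E\big)<\epsilon,\qquad \mathcal E=\sqrt{\frac{N(\lambda)}{t\lambda}}+a(\lambda)+\Big(\frac1{t\lambda}\sum_{i\le t}\nu_i\,a(\nu_i)^2\Big)^{1/2}.$$
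If (3) holds with $r\ge1/2$, the term $a(\lambda)$ may be replaced by $\lambda^r+\sqrt{\nu_t}$, with $C$ depending also on $r$ and $R$.

The same quantity controls the directions. Suppose the $j$th largest eigenvalue $\tau_j$ of $T$ is positive and simple. Let $\beta_j$ and $\widetilde\beta_j$ be the $j$th eigenvectors of $T$ and $\widetilde T_{t,\lambda}$, normalized by $\langle\beta_j,\Sigma\beta_j\rangle=\langle\widetilde\beta_j,\widetilde\Sigma_t\widetilde\beta_j\rangle=1$.

**Corollary 1.** In the setting of Theorem 1 there are $c,C>0$, depending also on $\tau_j$ and its spectral gap, with the following property. If $\sqrt\lambda\,\mathcal E\le c$, then with probability at least $1-\epsilon$ and for a suitable sign,
$$\|\widetilde\beta_j-\beta_j\|\le C\mathcal E,\qquad\|\widetilde\beta_j-\beta_j\|_{L^2}\le C\sqrt\lambda\,\mathcal E .$$

**Remark 1.** Take a constant threshold and $\lambda=\nu$, so that there is no new tuning parameter. The bounds become
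$$\|\widetilde T_{t,\nu}-T\|_{\rm HS}\le C\Big(\sqrt{\frac{N(\nu)}{t\nu}}+a(\nu)\Big),\qquad \|\widetilde\beta_j-\beta_j\|_{L^2}\le C\Big(\sqrt{\frac{N(\nu)}t}+\sqrt\nu\,a(\nu)\Big).$$
Since $N(\nu)\le2/\nu$, the estimator is consistent whenever $\nu\to0$ and $t\nu^2\to\infty$. In the $L^2$ error of the directions, the threshold term is always $o(\sqrt\nu)$. It is $O(\nu)$ when $r\ge1/2$.

### 3.2 Optimal Rate in the Sample Size and the Threshold

Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Sigma$. Fix $\alpha>1$, $r>0$, $A,R\ge1$ and $0<\pi_0\le1/2$. Let $\mathcal M$ be the set of laws of $(\phi(x),y)$ that satisfy Assumption 1, Condition 1 and (3), with $\omega_j\le Aj^{-\alpha}$ and $\min_h\pi_h\ge\pi_0$. Put
$$\gamma=\frac{\alpha}{2\alpha r+\alpha+1}.$$

**Theorem 2.** For each $\epsilon>0$ there are $c,C>0$, depending only on $\epsilon$ and the parameters of $\mathcal M$, such that the following hold.

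1. For a constant threshold $\nu$, $\lambda=\max(\nu,t^{-\gamma})$, $t\ge C$ and every law in $\mathcal M$,
$$\Pr\big(\|\widetilde T_{t,\lambda}-T\|_{\rm HS}>C(t^{-r\gamma}+\nu^{\bar r})\big)<\epsilon .$$
2. For thresholds $\nu_i=i^{-\gamma r/\bar r}$ and $\lambda=t^{-\gamma}$, the same holds with the bound $Ct^{-r\gamma}$.
3. Let $H=2$ and $\dim\mathcal H=\infty$. For every $t$ and every estimator $\widehat T$, some law in $\mathcal M$ gives
$$\Pr\big(\|\widehat T-T\|\ge c\,t^{-r\gamma}\big)\ge1/2 .$$
If the range of $\widehat T$ lies in the space $V_t$ built with a constant threshold $\nu$, then $t^{-r\gamma}$ may be replaced by $t^{-r\gamma}+\nu^{\bar r}$. The law can be chosen to satisfy (2) and $\mathbb E\phi(x)=0$.

**Remark 2.** A constant threshold therefore preserves the minimax rate if and only if $\nu=O(t^{-\gamma r/\bar r})$. The thresholds in part 2 do not depend on the length of the stream. The order $t^{-1/2}+\sqrt\nu$ in (1) is the limit of the true order as $r\to\infty$.

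**Remark 3.** The exponent $r\gamma$ is that of batch kernel regression [2]. For batch generalized SIR, Choi et al. [7, Theorem 3.7] reach it only when $(\alpha-1)/(2\alpha)\le r\le1$. Their rate is $t^{-r/2}$ below this range and stops improving above it. They allow a general kernel on $y$, and for a sliced response their target corresponds to $(b_h)_h$. Our proof bounds the error in $b_h$ by $t^{-r\gamma}$ for every $r>0$, in one pass.

### 3.3 The Estimator without Truncation

Section 4 shows that truncation cannot be dropped in general. For the following kernels the threshold alone provides enough regularization.

**Assumption 2.** The predictor has a density on $\mathcal X=[0,1]^p$ that is bounded above and away from zero. The space $\mathcal H$ is the reproducing kernel Hilbert space of $k$, and equals the Sobolev space $W_2^s(\mathcal X)$ with an equivalent norm, where $p/2<s<p/2+1$.

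Condition 1 now says that each function $\Pr(y\in I_h\mid x)$ belongs to $W_2^s$. In this subsection the threshold is constant, and constants may depend on $k$ and the density bounds. Put
$$\alpha=2s/p,\qquad m=\nu^{-1/(\alpha-1)},\qquad\kappa=m^{-\alpha}=\nu/m .$$

**Lemma 2.** Under Assumptions 1 and 2:

1. $\sup_xf(x)^2\le Cm\|f\|_\kappa^2$ for all $f\in\mathcal H$. In particular $N(\kappa)\le Cm$.
2. For all $i$, $m_i\le Cm$, and $\kappa\|f\|^2\le C\|f\|_{L^2}^2$ for $f\in V_i$.
3. With probability at least $1-Cme^{-cn/m}$, $\|f\|_{L^2}^2\le C\kappa\|f\|^2$ for all $f\perp V_n$.

**Theorem 3.** Let Assumptions 1 and 2 and Condition 1 hold. For each $\epsilon>0$ there is $C$, depending only on $\epsilon$, $k$, the density bounds, $B$ and $\min_h\pi_h$, such that for $t\ge Cm^2\log(2t)$,
$$\Pr\big(\|\widetilde T_t-T\|_{\rm HS}>C\mathcal E_0\big)<\epsilon,\qquad\mathcal E_0=\sqrt{\frac{m\log(2m)}{t\kappa}}+a(\kappa).$$
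The conclusion of Corollary 1 holds for $\widetilde T_t$ with $(\kappa,\mathcal E_0)$ in place of $(\lambda,\mathcal E)$.

**Corollary 2.** Suppose also that (3) holds with $0<r\le1/2$, and choose $\nu$ so that $m=(t/\log t)^{\gamma/\alpha}$. Then the dictionary has $O(t^{\gamma/\alpha})$ elements and, for large $t$,
$$\Pr\big(\|\widetilde T_t-T\|_{\rm HS}>C(\log t/t)^{r\gamma}\big)<\epsilon .$$
If the constant function satisfies $\|\Sigma^{-r}\mathbf 1\|\le R$, then the lower bound $c\,t^{-r\gamma}$ of Theorem 2 holds for this fixed kernel and law of $x$, over binary responses satisfying (3).

Since $\sum_hb_h=\mathbf 1$, the last requirement follows from (3) after enlarging $R$.

**Remark 4.** The Laplace kernel $e^{-|x-z|}$ has $s=(p+1)/2$, so $m=\nu^{-p}$ and $\kappa=\nu^{p+1}$. Under Condition 1 alone, the unmodified estimator satisfies
$$\|\widetilde\beta_j-\beta_j\|_{L^2}\le C\sqrt{\nu^{-p}\log(2/\nu)/t}+o\big(\nu^{(p+1)/2}\big).$$
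The threshold term in Corollary 1 of [8] is $\sqrt\nu$.

### 3.4 Centering the Data in Feature Space

Suppose $\mathcal H$ contains the constant function $\mathbf 1$. This holds under Assumption 2, and can always be arranged by replacing $k$ with $(1+k)/2$. With $\mu=\mathbb E\phi(x)$ we have $\Sigma\mathbf 1=\Gamma\mathbf 1=\mu$. If $\Gamma\beta=\tau\Sigma\beta$ and $\tau\ne1$, pairing with $\mathbf 1$ gives $\langle\mu,\beta\rangle=0$. Hence $\beta$ solves the centered problem $(\Gamma-\mu\otimes\mu)\beta=\tau(\Sigma-\mu\otimes\mu)\beta$. One may therefore run the algorithm on uncentered features and discard the constant direction.

## 4 Examples

Both examples have a binary response and satisfy Assumption 1, (2) and $\mathbb E\phi(x)=0$, which are the hypotheses stated for (1). In both, $e_0,e_1,\dots$ is an orthonormal basis and $x=(\sigma,n)$, where $\sigma$ is a fair sign and $n\ge0$ is an independent integer. The sufficient predictor is $S=\langle e_0,\phi(x)\rangle$.

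**Example 1 (divergence at a fixed threshold).** Let $\Pr(n=0)=1/2$ and $\Pr(n=j)\propto j^{-2}$ for $j\ge1$. Let $\phi(x)=\sigma e_n$. Let $y=\sigma$ if $n=0$, and let $y$ be an independent fair sign otherwise.

For $\nu<1$ all residuals vanish and $\widetilde\Sigma_t$ is diagonal. If an index $j\ge1$ occurs exactly once, in slice $h$, then $|\langle e_j,\widetilde T_te_0\rangle|=|\langle\widetilde\mu_h,e_0\rangle|/\widehat\pi_h$, which tends to $1/2$. The number of samples with $n>t^{3/4}$ is binomial with mean of order $t^{1/4}$. Two of them share an index with probability $O(t^{2-9/4})$. Hence $\|\widetilde T_t\|\to\infty$ in probability, and (1) fails for any constants.

**Example 2 (no polynomial rate in $\nu$).** Let $v_0=\frac12\big(e_0+\sum_{j\ge1}e_j/(2j)\big)$ and $v_j=v_0+4^{-j}e_j$. Give every index positive probability, and put $\phi(x)=\sigma v_n$ and $y=\sigma$. The features form a compact set, so the dictionary is finite. Here $\Sigma$ is injective and $\Gamma e_0=\Sigma e_0$, so $Te_0=e_0$.

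Let $K=\lceil\log(1/\nu)\rceil$. The vectors $v_j$ with $j=0$ or $j>K$ are within $\sqrt\nu$ of each other, so at most one sample with such an index is admitted. For some $j\in\{K+1,K+2\}$, the vector $e_j-e_0/(2j)$ is therefore orthogonal to $V_t$. For every $t$,
$$\|\widetilde T_t-T\|\ge\operatorname{dist}(e_0,V_t)\ge\frac1{2K+5}.$$
Thus $C_2$ and $M_0$ in (1) cannot be independent of $\nu$, and any polynomial rate needs a condition such as (3).

## 5 Conclusions

We have found the worst-case order of the OKSIR error in both the sample size and the threshold. With a truncated inverse and a decreasing threshold, one pass over the data attains the batch minimax rate. Under Assumption 2 and for $r\le1/2$, the original estimator attains it up to a logarithm. We do not know whether this logarithm is necessary, or whether Theorem 3 extends to $s\ge p/2+1$. Like (1), our results concern the estimated operator and its exact eigenvectors. They do not cover the stochastic iteration used in [8] to approximate those eigenvectors.

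## Appendix A

### A.1 Preliminaries

Let $\mathcal F_i$ be generated by the first $i$ observations. We write $U\lesssim v$ if $U\le Cv$ outside an event whose probability is a prescribed small fraction of $\epsilon$. Only boundedly many such events occur. By Markov's inequality, $\mathbb EU^2\le Cv^2$ implies $U\lesssim v$. We use four standard results.

* **Matrix Freedman inequality** [19]. Let $X_i$ be symmetric $q\times q$ martingale differences with $\|X_i\|\le K$ and $\|\sum_i\mathbb E[X_i^2\mid\mathcal F_{i-1}]\|\le v$. Then $\Pr(\|\sum_iX_i\|\ge u)\le2q\exp\{-u^2/(2v+2Ku/3)\}$.
* **Davis–Kahan inequality** [24]. A symmetric perturbation of norm $u$ moves the unit eigenvector of a simple eigenvalue of a symmetric matrix by at most $2^{3/2}u/\text{gap}$, up to sign.
* **Fano's inequality.** Among $K$ laws with pairwise Kullback–Leibler divergences at most $v$, every test has maximal error probability at least $1-(v+\log2)/\log K$.
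* **Zeros inequality** [1]. If $s>p/2$ and every point of $[0,1]^p$ is within $\eta$ of a zero of $f\in W_2^s$, then $\|f\|_{L^2}\le C\eta^s\|f\|_{W_2^s}$. This is proved in [1] for small $\eta$ and is trivial otherwise.

Give $\mathbb R^t$ the inner product $t^{-1}\sum_iu_iv_i$. Define
$$Xf=(f(x_i))_i,\qquad\widetilde Xf=(\langle f,\widetilde\phi_i\rangle)_i,\qquad Z=X-\widetilde X .$$
Then $\widetilde\Sigma:=\widetilde\Sigma_t=\widetilde X^*\widetilde X$. Put $\widehat\Sigma=X^*X$, $\widehat\mu_h=t^{-1}\sum_i\delta_h(y_i)\phi(x_i)$ and $\widetilde b_h=g_\lambda(\widetilde\Sigma)\widetilde\mu_h$. The next lemma reduces the problem to regression, in the spirit of [21].

**Lemma 3.** Let $\lambda\ge0$, $0<\kappa\le1$, $N(\kappa)\le t$ and $\mathcal E\ge(t\kappa)^{-1/2}$. Suppose that for all $h$,
$$\|\widetilde b_h-b_h\|_\kappa+\|Zb_h\|\lesssim\sqrt\kappa\,\mathcal E,\qquad\|\widetilde\mu_h-\widehat\mu_h\|\lesssim\sqrt\kappa,\qquad B\|\widetilde\mu_h-\widehat\mu_h\|\lesssim\mathcal E .$$
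Then $\|\widetilde T_{t,\lambda}-T\|_{\rm HS}\lesssim\mathcal E$. If $\sqrt\kappa\,\mathcal E$ is small enough, also $\|\widetilde\beta_j-\beta_j\|_\kappa\lesssim\sqrt\kappa\,\mathcal E$.

*Proof.* Let $\widetilde\psi_h=\widetilde\mu_h/\widehat\pi_h$, or $0$ for an empty slice, so that $\|\widetilde\psi_h\|\le1$. We have
$$\widetilde T_{t,\lambda}-T=\sum_h(\widetilde b_h-b_h)\otimes\widetilde\psi_h+\sum_h\pi_h^{-1}b_h\otimes\big[(\pi_h-\widehat\pi_h)\widetilde\psi_h+\widetilde\mu_h-\mu_h\big].$$
Since $|\widehat\pi_h-\pi_h|+\|\widehat\mu_h-\mu_h\|\lesssim t^{-1/2}$, the first claim follows.

The nonzero eigenvalues of $T$ are those of the symmetric matrix $\Lambda_{hl}=\langle\mu_h,b_l\rangle/\sqrt{\pi_h\pi_l}$. If $v$ is its $j$th unit eigenvector, then $\beta_j=\sum_hv_hb_h/\sqrt{\tau_j\pi_h}$. The same formulas hold for the estimated quantities, because $ug_\lambda(u)^2=g_\lambda(u)$. Now
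$$|\langle\widetilde\mu_h,\widetilde b_l\rangle-\langle\mu_h,b_l\rangle|\le\|(\Sigma+\kappa)^{-1/2}\widetilde\mu_h\|\,\|\widetilde b_l-b_l\|_\kappa+\|Zb_l\|+B\|\widehat\mu_h-\mu_h\| .$$
Split $\widetilde\mu_h=\mu_h+(\widehat\mu_h-\mu_h)+(\widetilde\mu_h-\widehat\mu_h)$. After applying $(\Sigma+\kappa)^{-1/2}$, the three parts have norms $\le1$, $\lesssim\sqrt{N(\kappa)/t}$ and $\lesssim1$. Hence $\|\widetilde\Lambda-\Lambda\|\lesssim\sqrt\kappa\,\mathcal E$ when this quantity is small. The Weyl and Davis–Kahan inequalities, with the formula for $\beta_j$, give the second claim. ∎

### A.2 Proof of Lemma 1

We adapt the expected-residual argument for randomly pivoted Cholesky [6, 10]. A rejected sample has $d_j\otimes d_j\preceq\nu_jP_{j-1}^\perp$, and an admitted one has $d_j\otimes d_j\preceq P_j-P_{j-1}$. In both cases
$$d_j\otimes d_j\preceq\nu_jP_{j-1}^\perp+2(P_{j-1}^\perp-P_j^\perp).$$
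Put $Q_j=\mathbb EP_j^\perp$ and $W_j=\Sigma^{1/2}Q_j\Sigma^{1/2}$. By Jensen's inequality,
$$\mathbb E[d_j\otimes d_j]=\mathbb E[P_{j-1}^\perp\Sigma P_{j-1}^\perp]\succeq Q_{j-1}\Sigma Q_{j-1}.$$
Fix $n\ge0$. For $j>n$ it follows that $W_j\preceq F(W_{j-1})$, where $F(w)=w-w(w-\nu_{n+1})/2$.

The function $F$ increases on $[0,1]$ and fixes $\nu_{n+1}$. Therefore $v_j=(\|W_j\|-\nu_{n+1})_+$ satisfies $v_j\le v_{j-1}-v_{j-1}^2/2$. Since $v_n\le1$, this gives $v_j\le2/(j-n+2)$. Taking $j=i-1$ and $n=\lceil i/2\rceil-1$ proves the first bound.

Let $w=2\nu_i+4/i$. The first bound and $Q_{i-1}\preceq I$ give $\|Q_{i-1}^{1/2}(\Sigma+w)Q_{i-1}^{1/2}\|\le2w$. Equivalently, $Q_{i-1}\preceq2w(\Sigma+w)^{-1}$, which proves the second bound. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Fix $h$, and write $b=b_h$ and $N=N(\lambda)$. Let $\xi_i=\delta_h(y_i)-b(x_i)$. Then $|\xi_i|\le1+B$ and $\mathbb E[\xi_i\phi(x_i)]=0$.

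*Comparison of norms.* We have $\|Z\|_{\rm HS}^2\le t^{-1}\sum_i\nu_i\le\nu_t/(1-\theta)$. The variable $\Delta=\|(\Sigma+\lambda)^{-1/2}(\widehat\Sigma-\Sigma)\|_{\rm HS}$ satisfies $\mathbb E\Delta^2\le N/t\le\lambda$. Hence
$$\Theta:=1+(\|Z\|+\Delta)/\sqrt\lambda\lesssim1 .$$
From $|\langle f,(\widehat\Sigma-\Sigma)f\rangle|\le\Delta\|f\|_\lambda\|f\|$ we get $\|f\|_\lambda\le\|(\widehat\Sigma+\lambda)^{1/2}f\|+\Delta\|f\|$, and then
$$\|f\|_\lambda\le\Theta\|(\widetilde\Sigma+\lambda)^{1/2}f\|,\qquad\|X(\Sigma+\lambda)^{-1/2}\|\le\Theta .\tag{4}$$
By taking adjoints, $\|(\widetilde\Sigma+\lambda)^{-1/2}(\Sigma+\lambda)^{1/2}\|\le\Theta$.

Let $\Pi$ be the spectral projection of $\widetilde\Sigma$ on $[0,\lambda]$. Since $(\delta_h(y_i))_i=\widetilde Xb+Zb+\xi$, we have $\widetilde b_h-b=-\Pi b+g_\lambda(\widetilde\Sigma)\widetilde X^*(Zb+\xi)$. By (4),
$$\|\widetilde b_h-b\|_\lambda\le2\Theta\Big(\sqrt\lambda\|\Pi b\|+\|Zb\|+\|(\widetilde\Sigma+\lambda)^{-1/2}\widetilde X^*\xi\|\Big).\tag{5}$$

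*Truncation term.* In general, $\|\Pi b\|\le\sqrt{2\lambda}\|(\widetilde\Sigma+\lambda)^{-1/2}b\|\le\sqrt2\,\Theta a(\lambda)$.

Now suppose (3) holds with $r\ge1/2$. Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\omega>2\lambda$. The vector $\Pi(\Sigma-\widetilde\Sigma)v=(\omega-\widetilde\Sigma)\Pi v$ has norm at least $\omega\|\Pi v\|/2$. Also $\widehat\Sigma-\widetilde\Sigma=Z^*X+\widetilde X^*Z$, $\|\Pi\widetilde X^*\|\le\sqrt\lambda$ and $\omega^r\le\omega^{1/2}$. Therefore
$$\|\Pi\Sigma^rv\|\le2\omega^{-1/2}\big(\|(\Sigma-\widehat\Sigma)v\|+\|Z^*Xv\|+\sqrt\lambda\|Zv\|\big).$$
Sum the squares over an orthonormal system of these eigenvectors, using $\omega^{-1/2}\le2(\omega+\lambda)^{-1/2}$ and (4). The remaining eigenvalues are at most $2\lambda$, so
$$\|\Pi\Sigma^r\|\le(2\lambda)^r+C(\Delta+\Theta\|Z\|_{\rm HS})\lesssim\lambda^r+\sqrt{N/t}+\sqrt{\nu_t}.$$

*Dictionary term.* Since $\langle b,\phi_i^{res}\rangle=\langle P_{i-1}^\perp b,\phi_i^{res}\rangle$, Lemma 1 gives
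$$\mathbb E\|Zb\|^2\le\frac2t\sum_{i\le t}\nu_i\,a(2\nu_i+4/i)^2\le\frac Ct\Big(1+\sum_{i\le t}\nu_i\,a(\nu_i)^2\Big).$$
For the last step, the indices with $i\nu_i<1$ form an initial segment, on which $\sum\nu_i\le1/(1-\theta)$. For the other indices, $a(2\nu_i+4/i)^2\le6a(\nu_i)^2$.

*Noise term.* Let $\mathcal A$ be the set of admission times up to $t$. Then
$$\widetilde X^*\xi=\frac1t\sum_i\xi_i\phi(x_i)-\frac1t\sum_i\xi_id_i+\frac1t\sum_{i\in\mathcal A}\xi_id_i .$$
After applying $(\Sigma+\lambda)^{-1/2}$, the first average has second moment at most $CN/t$. The second is an average of martingale differences, and the third has mutually orthogonal terms. Each of these two has second moment at most $Ct^{-2}\sum_i\mathbb E\|d_i\|^2$.

Let $\Pi_0$ be the spectral projection of $\Sigma$ on $(\lambda,\infty)$. Then $\operatorname{rank}\Pi_0\le2N$ and $\operatorname{tr}(\Pi_0^\perp\Sigma)\le2\lambda N$. The vectors $o_i=d_i/\|d_i\|$, for $i\in\mathcal A$ with $d_i\ne0$, are orthonormal, and
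$$\|d_i\|=\langle o_i,\phi(x_i)\rangle\le\|\Pi_0o_i\|+\|\Pi_0^\perp\phi(x_i)\| .$$
It follows that
$$\sum_i\mathbb E\|d_i\|^2\le\sum_i\nu_i+4N+4t\lambda N\le Ct\lambda N .$$
So the noise term in (5) is $\lesssim\sqrt{N/t}$.

Together these bounds give $\|\widetilde b_h-b\|_\lambda+\|Zb\|\lesssim\sqrt\lambda\,\mathcal E$, for either form of $\mathcal E$. Finally, $\|\widetilde\mu_h-\widehat\mu_h\|\le C\sqrt{\nu_t}$ and $B\sqrt{\nu_t}\le C\mathcal E$. Lemma 3 with $\kappa=\lambda$ proves both statements. ∎

### A.4 Proof of Theorem 2

*Upper bounds.* On $\mathcal M$ we have $N(\lambda)\le C\lambda^{-1/\alpha}$. Hence $N(\lambda)/(t\lambda)\le Ct^{-2r\gamma}$ for $t^{-\gamma}\le\lambda\le1$, and Theorem 1 applies for large $t$. We use its second form when $r\ge1/2$.

In part 1, the middle term of $\mathcal E$ is at most $C(t^{-r\gamma}+\nu^{\bar r})$, and the last is at most $a(\nu)\le R\nu^{\bar r}$. In part 2, $\gamma\le\theta<1$ and the middle term is at most $Ct^{-r\gamma}$. Also $\nu_ia(\nu_i)^2\le R^2i^{-\gamma(1+2r)}$ with $\gamma(1+2r)<1$, so the last term is at most $Ct^{-r\gamma}$.

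*Lower bound in $t$.* We use a packing argument, as in [2, 4]. Let $J=\max(4,\lceil t^{\gamma/\alpha}\rceil)$. Suppose that the law of $x$, with $\mu=\mathbb E\phi(x)$, admits:

* a vector $\iota$ with $\Sigma\iota=\mu$ and $\|\Sigma^{-r}\iota\|\le R$;
* a vector $f_0\perp\mu$ with $\|\Sigma^{-r}f_0\|\le1/8$ and $\|f_0\|_{L^2}\ge c$;
* a $J$-dimensional space $F$, orthogonal to $\mu$ and $\Sigma f_0$, inside the spectral subspace of $\Sigma$ for $[cJ^{-\alpha},CJ^{-\alpha}]$.

Let $\eta=c_1J^{-\alpha r}$ with $c_1$ small. For $u\in F$ with $\|u\|\le\eta$, put $f=f_0+u$. Then $\|f\|\le\|\Sigma^{-r}f\|\le1/4$, and we may define
$$\Pr(y=\pm1\mid x)=\tfrac12\pm f(x).\tag{6}$$
Here $\pi_\pm=1/2$ and $b_\pm=\iota/2\pm f$, so (3) holds. Moreover
$$T=\iota\otimes\mu+4f\otimes\Sigma f,\qquad Tf_0=4\|f_0\|_{L^2}^2\,f .$$
By a volume argument there are $2^J$ choices of $u$ at pairwise distances at least $\eta/2$. Their operators $T$ are $c\eta$ apart. The divergences between their $t$-sample laws are at most
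$$Ct\|u-u'\|_{L^2}^2\le Cc_1^2tJ^{-\alpha-2\alpha r}\le\tfrac14J\log2 .$$
Fano's inequality gives an error of at least $c\,t^{-r\gamma}$ with probability at least $1/2$.

To obtain such a law, let $F=\operatorname{span}(e_1,\dots,e_J)$ and
$$\phi(x)=\tfrac12\sigma e_0+\tfrac12\sqrt{J(J+1)^{-\alpha}}\,U,$$
where $\sigma$ is a fair sign and $U$ is independent and uniform on the unit sphere of $F$. The nonzero eigenvalues of $\Sigma$ are $1/4$ and, with multiplicity $J$, $(J+1)^{-\alpha}/4$. Take $\iota=0$ and let $f_0$ be a small fixed multiple of $e_0$. By symmetry, (2) holds with $S=(e_0(x),u(x))$.

*Lower bound in $\nu$.* Now let $\eta=2^{-\alpha/2}\sqrt\nu$ and $\phi(x)=\frac12(\sigma e_0+\eta\sigma'e_1)$, with independent fair signs. Use (6) with $f=c_0(e_0+\eta^{2r}e_1)$ and $c_0$ small. This law lies in $\mathcal M$ and satisfies (2) with $S=(e_0(x),e_1(x))$. Also $Te_0=c_0f$.

Every feature is within $\eta$ of $\pm\phi(x_1)$, so only $x_1$ is admitted. With probability $1/2$, $V_t$ is spanned by $e_0-\eta e_1$. On that event
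$$\|\widehat T-T\|\ge c_0\operatorname{dist}(f,V_t)\ge c_0^2(\eta+\eta^{2r})/\sqrt2\ge c\,\nu^{\bar r}.$$
The larger of the two lower bounds gives part 3. ∎

### A.5 Proof of Lemma 2

Put $\rho=m^{-1/p}$, so that $\nu=\rho^{2s-p}$ and $\kappa=\rho^{2s}$. Partition $\mathcal X$ into cubes $K$ of side $\eta$. Rescaling the Sobolev embedding on each cube and summing gives
$$\sum_K\sup_Kf^2\le C\big(\eta^{-p}\|f\|_{L^2}^2+\eta^{2s-p}\|f\|^2\big).\tag{7}$$
Taking $\eta\asymp\rho$ proves the first inequality of part 1. It is equivalent to $\|(\Sigma+\kappa)^{-1/2}\phi(x)\|^2\le Cm$, which bounds $N(\kappa)$.

Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. For $\eta\le1$ and points $z_j$ at least $2\eta$ apart,
$$\Big\|\sum_jv_j\chi\big((\cdot-z_j)/\eta\big)\Big\|^2\le C\eta^{p-2s}\sum_jv_j^2 .\tag{8}$$
This follows by scaling for integer orders and by interpolation for the others.

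Since $0<s-p/2<1$, the Hölder embedding gives $\|\phi(x)-\phi(z)\|^2\le C|x-z|^{2s-p}$. By the ALD rule, the dictionary points $z_j$ are therefore $c\rho$ apart, and $m_i\le Cm$.

A function $f\in V_i$ has the least norm among all functions with its values on the dictionary. Hence (8) gives $\|f\|^2\le C\rho^{p-2s}\sum_jf(z_j)^2$. Apply (7) with $\eta\asymp\vartheta\rho$, where $\vartheta$ is so small that each cube contains at most one $z_j$. Then
$$\|f\|^2\le C\vartheta^{-p}\kappa^{-1}\|f\|_{L^2}^2+C\vartheta^{2s-p}\|f\|^2 .$$
A small fixed $\vartheta$ proves part 2. This is a Bernstein inequality of a known type; see [18].

For part 3, suppose $x_i$ is at distance at least $\eta$ from the dictionary at time $i$, where $\eta\le1$. The function $f=\chi((\cdot-x_i)/\eta)$ is orthogonal to $V_i$, so $1=\langle f,\phi_i^{res}\rangle\le C\eta^{p/2-s}\sqrt\nu$. Thus every sample is within $C\rho$ of the dictionary. With probability at least $1-Cme^{-cn/m}$, each cube of a partition of side $\asymp\rho$ contains one of $x_1,\dots,x_n$. Every $f\perp V_n$ vanishes on the dictionary, so the zeros inequality completes the proof. ∎

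### A.6 Proof of Theorem 3

For a fixed subspace, inequalities like those of Lemma 2 are the classical basis of regularization by projection [15]. Here the subspace changes during the stream, which Steps 3 and 4 address.

Fix $h$, and define $b$ and $\xi_i$ as in A.3. Since $\mathcal H$ is dense in $L^2$, $\mathbb E[\xi_i\mid x_i]=0$. Put
$$n_1=\lceil C_1m\log(2m)\rceil,\qquad n_0=\lfloor t/2\rfloor,\qquad L=\lceil c_1t/m\rceil .$$
We choose $C_1$ large and $c_1$ small in terms of $\epsilon$, and choose the constant in $t\ge Cm^2\log(2t)$ last. Thus $n_1\le n_0$ and $\max(2,m\log t)\le L\le t/4$. We work on the event that Lemma 2(3) holds at $n=n_1$, which belongs to $\mathcal F_{n_1}$.

*Step 1: residuals.* For $i\ge n_1$ we have $\|(\Sigma+\kappa)^{1/2}P_i^\perp\|\le C\sqrt\kappa$. Hence
$$\|P_i^\perp b\|\le Ca(\kappa),\qquad\|P_i^\perp b\|_\kappa\le C\sqrt\kappa\,a(\kappa).\tag{9}$$
For every $f$, $|\langle f,\phi_i^{res}\rangle|\le|(P_{i-1}^\perp f)(x_i)|$. Taking $f=b$ and conditioning on $\mathcal F_{i-1}$ gives
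$$\|Zb\|\lesssim\sqrt{n_1/t}+\sqrt\kappa\,a(\kappa)\le C\sqrt\kappa\,\mathcal E_0 .\tag{10}$$
Next consider $\widehat\mu_h-\widetilde\mu_h=t^{-1}\sum_i\delta_h(y_i)\phi_i^{res}$. The first $n_1$ terms contribute at most $n_1\sqrt\nu/t\le C\sqrt\kappa$. Each later summand has conditional mean of norm at most $C\sqrt\kappa$. The martingale part has second moment at most $\nu/t\le\kappa$. Therefore $\|\widetilde\mu_h-\widehat\mu_h\|\lesssim\sqrt\kappa$.

*Step 2: ages.* The probability $q_i$ of admission at time $i$ is nonincreasing, because the spaces $V_i$ increase. Since $\sum_iq_i\le Cm$, we get $q_i\le Cm/i$. Outside an event of probability at most $Cc_1$, no sample is admitted in $(t-L,t]$. We exclude that event.

Let $t_j$ be the $j$th admission time. Define the ages $\ell_j=t-\max(t_j,n_0)$ and the matrix $D=\operatorname{diag}(1/\ell_j)_{1\le j\le m_t}$. Then
$$\operatorname{tr}D\lesssim\frac mt+\sum_{i=n_0+1}^{t-L}\frac{q_i}{t-i}\le\frac{Cm\log(2m)}t .\tag{11}$$

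*Step 3: weighted concentration.* Let $u_1,\dots,u_{m_{n_0}}$ be an $\mathcal F_{n_0}$-measurable, $L^2$-orthonormal basis of $V_{n_0}$. For $t_j>n_0$, let $u_j=\kappa^{-1/2}d_{t_j}/\|d_{t_j}\|$. If $f=\sum_{j\ge1}\mathbf f_ju_j$, the Euclidean norm of $\mathbf f$ satisfies $|\mathbf f|^2=\|P_{n_0}f\|_{L^2}^2+\kappa\|P_{n_0}^\perp f\|^2$. Parts 2 and 3 of Lemma 2 give
$$c_2|\mathbf f|^2\le\|f\|_{L^2}^2\le\|f\|_\kappa^2\le C|\mathbf f|^2 .\tag{12}$$

Put $b'=P_{n_0}^\perp b$. Add an index $0$ with $u_0=b'/\|b'\|_\kappa$ (or $u_0=0$ if $b'=0$), $t_0=0$ and $\ell_0=t-n_0$. Let $M_{jl}=\langle u_j,\Sigma u_l\rangle$ for $j,l\ge0$. By (12), $\|M\|\le C$. For $i>n_0$ define
$$\mathbf w_i=\big(u_j(x_i)1\{t_j\le i\}\big)_{j\ge0},\qquad\mathbf v_i=\big(u_j(x_i)1\{t_j<i\}\big)_{j\ge0},$$
padded with zeros to a fixed length at most $Cm$. These vectors agree except at admission times. By Lemma 2(1) and (12), their squared lengths are at most $Cm$. Put
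$$Y_n=\sum_{i=n+1}^t\big(\mathbf w_i\mathbf w_i^\top-\mathbb E[\mathbf v_i\mathbf v_i^\top\mid\mathcal F_{i-1}]\big).$$
The conditional expectation has entries $M_{jl}1\{t_j<i,\ t_l<i\}$, so
$$\sum_{i>n_0}\mathbf w_i\mathbf w_i^\top=\big(M_{jl}\min(\ell_j,\ell_l)\big)_{j,l}+Y_{n_0}.\tag{13}$$

The conditionally centered matrices $\mathbf v_i\mathbf v_i^\top$ have norms and conditional variances at most $Cm$. Apply Freedman's inequality and a union bound. With probability at least $1-1/t$,
$$\|Y_n\|\le C\sqrt{m(t-n)\log t}+Cm(m_t-m_n)\qquad(n_0\le n\le t-L).$$
From now on keep only rows $1,\dots,m_t$ of $Y_n$. Let $I_{>n}$ be the coordinate projection onto $\{j:t_j>n\}$. Then
$$D=\frac I{t-n_0}+\sum_{n=n_0}^{t-L-1}\frac{I_{>n}}{(t-n)(t-n-1)},\qquad I_{>n}Y_{n_0}=I_{>n}Y_n .$$
The second identity holds because coordinate $j$ vanishes before time $t_j$. Since $\operatorname{tr}I_{>n}=m_t-m_n$, we obtain
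$$\|DY_{n_0}\|\le C\sqrt{m\log t/L}+Cm\operatorname{tr}D\le c_2/4 .\tag{14}$$
The last step uses (11) and the lower bound on $t$.

*Step 4: the age-weighted inequality.* Let $\mathbf z_i=(\langle u_j,\widetilde\phi_i\rangle)_{1\le j\le m_t}$ and $G=\sum_{i\le t}\mathbf z_i\mathbf z_i^\top$. The $\widetilde\phi_i$ span $V_t$, so $G$ is invertible. For $i\le n_0$ we have $D\mathbf z_i=\mathbf z_i/(t-n_0)$. For $i>n_0$, $\mathbf z_i$ consists of coordinates $1,\dots,m_t$ of $\mathbf w_i$. Observe that
$$\Big(\frac1{\ell_j}+\frac1{\ell_l}\Big)\min(\ell_j,\ell_l)=1+\frac{\min(\ell_j^2,\ell_l^2)}{\ell_j\ell_l}.$$
The last fraction defines a positive semidefinite matrix. By the Schur product theorem, its entrywise product with $M$ is positive semidefinite too. Hence (12), (13) and (14) give, for all $\mathbf f\in\mathbb R^{m_t}$,
$$\mathbf f^\top DG\,\mathbf f\ge\frac1{t-n_0}\sum_{i\le n_0}(\mathbf z_i^\top\mathbf f)^2+\frac{c_2}4|\mathbf f|^2 .\tag{15}$$

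*Step 5: variance and bias.* By the equation $\widetilde\Sigma\widetilde b_h=\widetilde\mu_h$, the coordinates of $\widetilde b_h-P_{n_0}b$ are $G^{-1}\sum_i\mathbf z_i(\xi_i+\zeta_i)$. Here $\zeta_i=\langle b,\phi_i^{res}\rangle$ for $i\le n_0$, and $\zeta_i=b'(x_i)$ for $i>n_0$.

Inequality (15) implies $DG+GD\succeq(c_2/2)I$. Multiplying by $G^{-1}$ and taking traces gives $\operatorname{tr}G^{-1}\le(4/c_2)\operatorname{tr}D$. The events used for (15) depend only on the predictors. Given the predictors, the $\xi_i$ are independent and centered, with variances at most $1$. Hence
$$\Big|G^{-1}\sum_i\mathbf z_i\xi_i\Big|\lesssim\sqrt{\operatorname{tr}D}.$$

Now let $\mathbf f=G^{-1}\sum_i\mathbf z_i\zeta_i$. By (13), $D\sum_{i>n_0}\mathbf z_iu_0(x_i)$ equals $(M_{j0})_{j\ge1}$ plus column $0$ of $DY_{n_0}$. Its length is therefore at most $C$, and
$$\mathbf f^\top DG\,\mathbf f\le\frac1{t-n_0}\sum_{i\le n_0}(\mathbf z_i^\top\mathbf f)\zeta_i+C\|b'\|_\kappa|\mathbf f| .$$
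Comparing with (15) and using $uv\le u^2+v^2/4$ gives $|\mathbf f|\le C(\|Zb\|+\|b'\|_\kappa)$.

By (9)–(12), it follows that $\|\widetilde b_h-b\|_\kappa\lesssim\sqrt\kappa\,\mathcal E_0$. Since $N(\kappa)\le Cm\le t$ and $B\sqrt\kappa\le\sqrt2\,a(\kappa)$, Step 1 and Lemma 3 complete the proof. ∎

### A.7 Proof of Corollary 2

Since $\gamma/\alpha<1/2$, Theorem 3 applies for large $t$. Both terms of $\mathcal E_0$ are at most $Cm^{-\alpha r}=C(\log t/t)^{r\gamma}$. Lemma 2(2) bounds the dictionary size.

For every $m\ge1$, Lemma 2(1) shows that at most $Cm$ eigenvalues of $\Sigma$ exceed $m^{-\alpha}$. By (8) and the min-max principle, at least $cm$ eigenvalues exceed $cm^{-\alpha}$. Thus $\omega_j\asymp j^{-\alpha}$.

Let $v_j$ be the corresponding eigenvectors. Apply the packing argument of A.4 with $\iota=\mathbf 1$, a small fixed nonzero $f_0\in\operatorname{span}(v_1,v_2)\cap\mu^\perp$, and a $J$-dimensional subspace $F$ of $\operatorname{span}(v_{J+1},\dots,v_{2J+1})\cap\mu^\perp$. This gives the lower bound. ∎

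## References

[1] Arcangéli, R., López de Silanes, M.C. and Torrens, J.J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to (m,s)-spline interpolation and smoothing. *Numerische Mathematik* 107:181–211.

[2] Blanchard, G. and Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Foundations of Computational Mathematics* 18:971–1013.

[3] Calandriello, D., Lazaric, A. and Valko, M. (2016). Analysis of Nyström method with sequential ridge leverage scores. *Uncertainty in Artificial Intelligence*.

[4] Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7:331–368.

[5] Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J.S. On the optimality of functional sliced inverse regression. *Statistica Sinica*, doi:10.5705/ss.202023.0396.

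[6] Chen, Y., Epperly, E.N., Tropp, J.A. and Webber, R.J. (2022). Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.

[7] Choi, C.F., Tang, Y. and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

[8] Cui, W., Zhao, Y., Xu, J. and Cheng, H. (2023). Online kernel sliced inverse regression. arXiv:2301.09516.

[9] Engel, Y., Mannor, S. and Meir, R. (2004). The kernel recursive least-squares algorithm. *IEEE Transactions on Signal Processing* 52:2275–2285.

[10] Epperly, E.N. and Moreno, E. (2023). Kernel quadrature with randomly pivoted Cholesky. *Advances in Neural Information Processing Systems* 36.

[11] Forzani, L. and Cook, R.D. (2007). A note on smoothed functional inverse regression. *Statistica Sinica* 17:1677–1681.

[12] Li, B. and Song, J. (2017). Nonlinear sufficient dimension reduction for functional data. *Annals of Statistics* 45:1059–1095.

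[13] Li, K.C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86:316–327.

[14] Lin, J. and Cevher, V. (2018). Optimal rates of sketched-regularized algorithms for least-squares regression over Hilbert spaces. arXiv:1803.04371.

[15] Natterer, F. (1977). Regularisierung schlecht gestellter Probleme durch Projektionsverfahren. *Numerische Mathematik* 28:329–341.

[16] Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nyström computational regularization. *Advances in Neural Information Processing Systems* 28.

[17] Sun, Y., Gomez, F. and Schmidhuber, J. (2012). On the size of the online kernel sparsification dictionary. arXiv:1206.4623.

[18] Sun, Z. and Ling, L. (2025). Inverse inequalities for kernel-based approximation on bounded domains and Riemannian manifolds. arXiv:2508.05376.

[19] Tropp, J.A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability* 16:262–270.

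[20] Wang, C. and Wang, Y. (2026). Random projections for spectral algorithms: Optimal rates in Sobolev norms. arXiv:2610.30948.

[21] Wang, G. and Lian, H. (2020). Functional sliced inverse regression in a reproducing kernel Hilbert space: A theoretical connection to functional linear regression. *Statistica Sinica* 30:17–33.

[22] Wu, H.M. (2008). Kernel sliced inverse regression with applications to classification. *Journal of Computational and Graphical Statistics* 17:590–610.

[23] Wu, Q., Liang, F. and Mukherjee, S. (2013). Kernel sliced inverse regression: Regularization and consistency. *Abstract and Applied Analysis* 2013:540725.

[24] Yu, Y., Wang, T. and Samworth, R.J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102:315–323.
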